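\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}^*}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bfseries Approximation Thresholds for Robust Consensus\\ over Networks with Limited Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a polynomial time algorithm can assign capacity-limited edges to the $k$ state-dimensions of a noisy consensus network on $n$ nodes. For every fixed $k\ge2$ and $\eps>0$, we show that the minimum steady state variance is NP-hard to approximate within $n^{1-\eps}$. This holds with unit capacities, and one may require either that the total capacity is the least possible or that the minimum cut exceeds any given constant. An $O(n)$-approximation shows that the exponent is optimal. We also consider allocating spare capacity to a given solution with finite cost, where a greedy algorithm was claimed to achieve half of the optimal improvement. For every fixed $k\ge2$, a fraction $1/k$ of the optimal improvement is achievable, and achieving any larger constant fraction is NP-hard. The variance after allocation is NP-hard to approximate within $n^{1-1/k-\eps}$, and it can be approximated within $O(n^{1-1/(14k)}\log n)$.
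\end{abstract}

\section{Introduction}

The steady state variance of a noisy consensus network is determined by its total effective resistance (e.g., \cite{Young,Bamieh}). Yaz{\i}c{\i}o\u{g}lu and Speranzon \cite{YS} asked how to minimize this variance when the states have $k$ dimensions and each edge can carry only some of them. They gave necessary conditions for a finite cost in terms of the minimum cut capacity and the total capacity. At the minimum total capacity, they gave optimal designs for certain complete graphs and approximate designs for certain circulant graphs. They also stated that allocating spare capacity is a submodular problem with a greedy $1/2$-approximation. That statement relies on a result of \cite{Summers} which its authors later corrected (see also \cite{AK}). For a single graph with a budget of new edges, exact minimization is NP-hard \cite{KA}, and the cost ratio of the greedy algorithm is unbounded \cite{Balic}. These results do not rule out good approximations by other algorithms. Packings of spanning trees with small diameter were studied in \cite{CPT,LLTW}. In particular, it was shown in \cite{LLTW} that a simple graph with minimum degree $\delta$ and $k$ edge-disjoint spanning trees has $k$ such trees of diameter $O(n/\delta)$, and that deciding whether a certain constant multiple of $n/\delta$ can be attained is NP-hard. We are not aware of earlier approximation thresholds for either problem of \cite{YS}.

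In this paper, we determine how far the guarantees of \cite{YS} can be extended to general networks. Our main contributions, for any fixed $k\ge2$ and $\eps>0$, are the following. We show that the design problem is NP-hard to approximate within $n^{1-\eps}$, even with unit capacities. This remains true at the minimum total capacity $k(n-1)$, and it also remains true when the minimum cut exceeds any given constant (Theorem~\ref{thm:hard}). The same gap holds for the minimum diameter of $k$ edge-disjoint spanning trees. We complement this with an $O(n)$-approximation for all capacities and all $k$ (Theorem~\ref{thm:linear}). For capacity allocation, we show that the best achievable fraction of the optimal improvement is exactly $1/k$ unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:gain}). Hence, for $k\ge3$, the factor $1/2$ cannot be recovered by any polynomial time algorithm unless $\mathrm P=\mathrm{NP}$. Finally, we show that the cost after allocation is NP-hard to approximate within $n^{1-1/k-\eps}$ (Theorem~\ref{thm:cost}), but can be approximated within $O(n^{1-1/(14k)}\log n)$ (Theorem~\ref{thm:sub}).

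\section{Preliminaries}

\subsection{Graph Theory Basics}\label{sec:basics}

Graphs are undirected and simple unless they are called multigraphs. We write $d_\G(v)$ for the degree of $v$ and $\kappa(\G)$ for the number of spanning trees. The \emph{series composition} of two-terminal graphs identifies the second terminal of each graph with the first terminal of the next.

We use the matroid union theorem in the following form (e.g., see \cite[Ch.~51]{Schrijver}). In a multigraph on $n$ nodes, the edge sets that are unions of $k$ forests are the independent sets of a matroid. The rank of an edge set $A$ is
\begin{equation}\label{eq:rank}
\min_P\,\{k(n-|P|)+e_A(P)\},
\end{equation}
where $P$ ranges over the partitions of the nodes, and $e_A(P)$ counts the edges of $A$ between different parts. A minimum weight basis and its partition into forests can be found in polynomial time.

\subsection{Effective Resistance}

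Let $\G$ be connected with $n\ge2$ nodes, and regard each edge as a unit resistor. Let $R_\G(u,v)$ be the effective resistance, and write $R_\G(e)=R_\G(u,v)$ for any pair $e=uv$. The following facts are standard (e.g., see \cite{LP}). The function $R_\G$ is a metric bounded by the graph distance. It does not increase when edges are added or nodes are shorted together. With the energy $\En_\G(\phi)=\sum_{uv\in E}(\phi(u)-\phi(v))^2$, every function $\phi$ on the nodes satisfies
\begin{equation}\label{eq:dir}
(\phi(u)-\phi(v))^2\le R_\G(u,v)\,\En_\G(\phi).
\end{equation}
A uniformly random spanning tree contains $e\in E$ with probability $R_\G(e)$, so $\sum_{e\in E}R_\G(e)=n-1$. For $e\notin E$,
\begin{equation}\label{eq:add}
\kappa(\G+e)=(1+R_\G(e))\,\kappa(\G),\qquad R_{\G+e}(e)=\frac{R_\G(e)}{1+R_\G(e)}.
\end{equation}

\subsection{Consensus Networks}

Consider the dynamics $\dot x=-Lx+\xi$, where $L$ is the Laplacian of $\G$ and $\xi$ is unit white noise. The expected population variance of $x$ in steady state is \cite{Young,YS}
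\begin{equation}\label{eq:H}
\Hs(\G)=\frac1{2n}\sum_{i=2}^n\frac1{\lambda_i(L)}=\frac1{2n^2}\sum_{\{u,v\}}R_\G(u,v),
\end{equation}
and $\Hs(\G)=\infty$ if $\G$ is disconnected. By the triangle inequality, every node $r$ satisfies
\begin{equation}\label{eq:root}
\Hs(\G)\le\frac1{2n}\sum_vR_\G(r,v).
\end{equation}
Let $J(\G)=\sum_v1/(d_\G(v)+1)$, so that $1\le J(\G)\le n$. The next lemma follows the argument of Coppersmith, Feige and Shearer \cite{CFS}.

\begin{lem}\label{lem:J}
Let $\G$ be connected, and let $a_v=1/(d_\G(v)+1)$. For all $u\ne v$, we have $a_u+a_v\le R_\G(u,v)\le3J(\G)$. Moreover,
\[
\frac{J(\G)}{4n}\le\Hs(\G)\le\frac34J(\G),\qquad \sum_{e\in E}R_\G(e)^2\le6J(\G).
\]
\end{lem}

\begin{proof}
Let $\phi(u)=a_u$, $\phi(v)=-a_v$, and $\phi=0$ elsewhere. Its energy is at most $d_\G(u)a_u^2+d_\G(v)a_v^2+2a_ua_v\le a_u+a_v$, so \eqref{eq:dir} gives the lower bound on $R_\G(u,v)$. For each edge $e=uv$, write $R_\G(e)=a_u+a_v+\delta_e$, where $0\le\delta_e\le1$. Then $\sum_e\delta_e=n-1-\sum_vd_\G(v)a_v=J(\G)-1$. Summing $R_\G(e)$ along a path gives the upper bound, and \eqref{eq:H} gives the bounds on $\Hs$. Finally, $\sum_eR_\G(e)^2\le3\sum_vd_\G(v)a_v^2+3\sum_e\delta_e^2\le6J(\G)$.
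\end{proof}

\section{Problem Formulation}

A network is a graph $\G=(V,E)$ on $n$ nodes with nonnegative integer capacities $c_e$. A \emph{feasible solution} consists of spanning subgraphs $\G_1,\dots,\G_k$, one for each state-dimension, such that each edge $e$ lies in at most $c_e$ of them. Its \emph{cost} is $\sum_\ell\Hs(\G_\ell)$. We consider the two problems of \cite{YS}.

The \emph{design problem} asks for a feasible solution of minimum cost. The cost is finite exactly when all $\G_\ell$ are connected. By Section~\ref{sec:basics}, the existence of such a solution can be tested in polynomial time. Approximation ratios refer to networks where it exists.

In the \emph{allocation problem}, we are also given a feasible solution $\G_1^0,\dots,\G_k^0$ with finite cost. An \emph{allocation} is a feasible solution with $\G_\ell\supseteq\G_\ell^0$ for all $\ell$. Its \emph{gain} is the initial cost minus its own cost. Minimizing the cost and maximizing the gain have the same optimal solutions but different approximation ratios. The usual greedy guarantee, invoked in \cite{YS}, concerns the gain.

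Let $S$ be the set of edges with unused capacity that are missing from at least one $\G^0_\ell$. We call them \emph{spare} edges, and we set
\begin{equation}\label{eq:beta}
\U_\ell=\G_\ell^0\cup S,\qquad \beta=\sum_{\ell=1}^k\Hs(\U_\ell).
\end{equation}
Every allocation has $\G_\ell\subseteq\U_\ell$, so its cost is at least $\beta$.

\section{Main Results}

\subsection{Hardness of the Design Problem}

We first build a template in which a short path for one dimension uses so much of some cut that another dimension is disconnected. This obstruction is related to the NP-hardness of finding a non-separating path \cite{Mao}. We then amplify the gap by composing the template with itself, a standard device (e.g., \cite{KMR}).

We reduce from the following problem. There are variables $1,\dots,p$ with values in $\mathbb Z_k$. A \emph{constraint} is a tuple $C=(i_1,\dots,i_q)$ of variables, $q\ge2$, and it is satisfied if they do not all take the same value. When $k\ge3$, each constraint involves only two distinct variables. Satisfiability is NP-complete for every fixed $k\ge2$, since it is set splitting for $k=2$ and graph coloring for $k\ge3$ \cite{GJ}. In both cases, the variables of a satisfied constraint take exactly two values. We may assume that every variable occurs in some constraint.

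\begin{lem}\label{lem:template}
Fix $\lambda\ge k\ge2$. From an instance as above, one can construct in polynomial time a multigraph $W$ with terminals $s,t$ and a family of node sets, called cells, that avoid $s$ and $t$. Each edge of $W$ is labeled fast or slow, some edge is slow, no two fast edges are parallel, and the following hold.
\begin{enumerate}
\item[(i)] If the instance is satisfiable, then $W$ has $k$ edge-disjoint connected spanning subgraphs, each containing an $s$--$t$ path of fast edges.
\item[(ii)] Suppose that the instance is unsatisfiable. If each of $k$ edge-disjoint subgraphs has an edge leaving every cell, then none of them contains an $s$--$t$ path of fast edges.
\end{enumerate}
Moreover, $W$ can be chosen either to have exactly $k(|V(W)|-1)$ edges or to be $\lambda$-edge-connected.
\end{lem}

\begin{proof}
Take nodes $s=z_0,z_1,\dots,z_p=t$. For each variable $i$ and each $x\in\mathbb Z_k$, join $z_{i-1}$ to $z_i$ by a path $P_{i,x}$ of fast edges. Its inner nodes, in any order, are the triples $(C,r,x)$ such that the $r$th entry of $C$ is $i$. For each $C=(i_1,\dots,i_q)$ and each $x$, the nodes $(C,1,x),\dots,(C,q,x)$ form a cell. Join them in this order by a cycle of slow edges, which is a pair of parallel edges if $q=2$. Also add $k-2$ parallel copies of the path $s,(C,1,x),\dots,(C,q,x)$, with slow edges. If $I$ is the total number of nodes in cells, then $W$ has $p+1+I$ nodes, $kp+I$ fast edges and $(k-1)I$ slow edges. Thus it has $k(|V(W)|-1)$ edges.

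For (i), let $\chi$ be a satisfying assignment, and index the subgraphs by $\ell\in\mathbb Z_k$. Give the paths $P_{i,\chi(i)+\ell}$ to subgraph $\ell$. They form its fast $s$--$t$ path, which contains every $z_i$. The node $(C,r,x)$ lies on the fast path of subgraph $x-\chi(i_r)$, so exactly two subgraphs visit each cell. Give the cycle edge from $(C,r,x)$ to its successor to whichever of these two does not visit $(C,r,x)$. In either subgraph, every node of the cell then reaches the fast path by following the cycle. Give one copy of the slow path to each of the other $k-2$ subgraphs. All $k$ subgraphs are now connected and spanning.

For (ii), a fast $s$--$t$ path consists of one path $P_{i,\chi(i)}$ for each $i$. The assignment $\chi$ gives all variables of some constraint $C$ the same value $x$. The path therefore contains every fast edge leaving the cell of $C$ and $x$. Only $k-2$ other edges leave this cell, which is too few for the other $k-1$ subgraphs.

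To make $W$ $\lambda$-edge-connected instead, first repeat each entry of each constraint $\lambda$ times. Build $W$ as above, and subdivide every fast edge into two fast edges. Add $\lambda$ slow edges parallel to each cycle edge, and $\lambda$ slow edges from $s$ to each other node outside the cells. A cut with fewer than $\lambda$ edges cannot split a cell, nor can it split the nodes outside the cells. At least $2\lambda$ fast edges join each cell to those nodes, so there is no such cut. Property (i) persists because $\lambda\ge k$ lets every subgraph reach the subdivision nodes. The proof of (ii) is unchanged.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $k\ge2$ and $0<\eps<1/2$. For networks with $c_e=1$ on every edge, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(Y)] There are $k$ edge-disjoint spanning trees, each of diameter at most $n^\eps$, whose cost is at most $n^\eps$.
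\item[(N)] Every feasible solution with finite cost has $\Hs(\G_\ell)\ge n^{1-\eps}$ for all $\ell$.
\end{enumerate}
This holds (a) for networks with total capacity exactly $k(n-1)$, and (b) for networks with minimum cut capacity at least $\lambda$, for any fixed $\lambda$.
\end{theorem}

\begin{proof}
Let $\lambda=k$ in case (a), and assume $\lambda\ge k$ in case (b). Take the corresponding $W$ from Lemma~\ref{lem:template}. Let $\Gamma_0$ be the complete graph $K_{2\lambda}$ with any two terminals. It is the union of $\lambda$ edge-disjoint Hamiltonian paths. Let $j$ be a constant to be chosen. Let $M$ be the maximum of $9kj$ and the numbers of nodes and edges of $W$ and $\Gamma_0$, and put $b=M^j$.

For $i\ge1$, obtain $\Gamma_i$ from $W$ as follows. Orient each slow edge $uv$ arbitrarily. Replace it by a \emph{chain}, which is a series composition of $b$ copies of $\Gamma_{i-1}$ from $u$ to a new node $u'$, followed by the single edge $u'v$. The terminals of $\Gamma_i$ are those of $W$. The network $\G$ is the series composition of three copies of $\Gamma_j$, and it is a simple graph.

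Contracting the chains of $\Gamma_i$ gives $W$. By induction, $\Gamma_i$ has $k(|V(\Gamma_i)|-1)$ edges in case (a) and is $\lambda$-edge-connected in case (b). The same follows for $\G$. The numbers of nodes $n_i$ of $\Gamma_i$ satisfy $b(n_{i-1}-1)\le n_i-1$ and $n_i\le M^2b\,n_{i-1}$. Hence
\begin{equation}\label{eq:size}
M^{j^2}\le n\le M^{j^2+2j+2},
\end{equation}
and the construction takes polynomial time.

Suppose that the instance is satisfiable. Split each copy of $\Gamma_0$ into edge-disjoint Hamiltonian paths, and give one to each dimension. Split the edges of each copy of $W$ as in Lemma~\ref{lem:template}(i), with $u'v$ taking the place of $uv$. In every dimension, each copy of each $\Gamma_i$ is connected and has a path of length at most $M$ between its terminals. A chain is thus crossed in at most $bM$ steps. Let $D_i$ be the largest distance from the first terminal of $\Gamma_i$, over all dimensions. The nodes of $W$ are within $M(bM+1)$ of that terminal, and any other node is within a further $bM+D_{i-1}$. So $D_0\le M$ and $D_i\le D_{i-1}+3bM^2$. In each dimension, all nodes of $\G$ are therefore within $4jbM^2$ of its first terminal. By \eqref{eq:root}, the breadth-first trees from that terminal have diameters and total cost at most $8kjbM^2\le M^{j+3}$.

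Now suppose that the instance is unsatisfiable, and let $\G_1,\dots,\G_k$ be a feasible solution with finite cost. Consider a copy of $\Gamma_i$ with $i\ge1$, and a cell in its copy of $W$. Enlarge the cell by the chains that start in it. The copy meets the rest of $\G$ only at its terminals, so the edges of $\G$ leaving the enlarged cell correspond exactly to the edges of $W$ leaving the cell. Every $\G_\ell$ contains one of them. By Lemma~\ref{lem:template}(ii), no $\G_\ell$ contains a fast path between the terminals of this copy.

Fix $\ell$. We claim that each copy of $\Gamma_i$ carries a function $\phi$ with $\phi(s)=1$ and $\phi(t)=0$ whose energy, over the edges of $\G_\ell$ in that copy, is at most $M(M/b)^i$. For $i=0$, take the indicator of $s$. For $i\ge1$, define $\phi$ on the nodes of $W$ as the indicator of the nodes reachable from $s$ by fast edges of $\G_\ell$. For each slow edge $uv$, set $\phi(u')=\phi(v)$. On each of the $b$ copies in its chain, use a scaled and shifted version of the function given by induction, with a drop of $(\phi(u)-\phi(v))/b$. Only the chains contribute energy. There are at most $M$ of them, and each contributes at most $b\cdot b^{-2}M(M/b)^{i-1}$. This proves the claim.

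Apply the claim to the middle copy of $\Gamma_j$, and extend $\phi$ by $1$ on the first copy and by $0$ on the last. Each of these two copies has at least $n/3$ nodes. By \eqref{eq:dir} and \eqref{eq:H},
\[
\Hs(\G_\ell)\ge\frac{(b/M)^j}{18M}\ge M^{j^2-j-2}.
\]
In view of \eqref{eq:size}, it suffices to choose $j$ with $(j+3)/j^2\le\eps$ and $(j^2-j-2)/(j^2+2j+2)\ge1-\eps$.
\end{proof}

In case (N), any $k$ edge-disjoint spanning trees have diameters at least $n^{1-\eps}$, by \eqref{eq:H}. Networks with no solution of finite cost are recognized in polynomial time. Applying the theorem with $\eps/3$ thus gives the following.

\begin{cor}
Fix $k\ge2$ and $0<\eps<1$. On each of the classes (a) and (b) with unit capacities, the design problem is NP-hard to approximate within $n^{1-\eps}$. So is the problem of finding $k$ edge-disjoint spanning trees that minimize the largest diameter.
\end{cor}

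\subsection{A Matching Approximation}

A solution with finite cost can be worse than the optimum by a factor of order $n^2$, as disjoint Hamiltonian paths in a complete graph show. Our next result shows that a factor of order $n$ is always achievable. Its proof uses a packing of spanning trees that leaves enough capacity at most nodes.

\begin{theorem}\label{thm:linear}
For every $k$ and every network that has a solution with finite cost, a solution with at most $648n$ times the optimal cost can be found in time polynomial in $n$ and $k$.
\end{theorem}

\begin{proof}
We may assume that $c_e\le k$. Let $c(v)$ be the total capacity at $v$, so that $c(v)\ge k$, and let $\sigma=\sum_v1/c(v)$. By Lemma~\ref{lem:J} and convexity, every feasible solution has cost at least
\begin{equation}\label{eq:lb}
\frac1{4n}\sum_v\frac{k^2}{c(v)+k}\ge\frac{k^2\sigma}{8n}.
\end{equation}

Form the multigraph with $c_e$ copies of each edge $e$. Give each copy of $uv$ the weight $\max\{1/c(u),1/c(v)\}$, and find $k$ disjoint spanning trees of minimum total weight. We show that this weight is at most $52k\sigma$.

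Let $A_\theta$ be the set of copies of weight at most $\theta$, and let $f(\theta)$ be $k(n-1)$ minus its rank. A minimum weight basis has exactly $f(\theta)$ elements of weight greater than $\theta$. Since $f$ is nonincreasing, the weight of the basis is
\[
\int_0^{1/k}f(\theta)\,d\theta\le8\int_0^{1/(8k)}f(\theta)\,d\theta.
\]
Fix $0<\theta\le1/(8k)$. By \eqref{eq:rank}, some partition $P$ has $f(\theta)=k(|P|-1)-e_{A_\theta}(P)\ge0$. Thus both $f(\theta)$ and $e_{A_\theta}(P)$ are at most $k|P|$. Call $v$ \emph{low} if $c(v)<1/\theta$, and let $\nu(\theta)$ be the number of low nodes. At most $\nu(\theta)$ parts contain a low node, and at most $2k\sigma$ parts $B$ have $\sum_{v\in B}1/c(v)\ge1/(2k)$.

Let $p$ be the number of remaining parts. Each such part $B$ has a node $v$ with $c(v)>2k|B|$, so at least $c(v)/2\ge1/(2\theta)$ copies leave $B$. Each of these copies belongs to $A_\theta$ or ends at a low node. Hence $p/(2\theta)\le2k|P|+\nu(\theta)/\theta$, which gives $p\le|P|/2+2\nu(\theta)$. It follows that $|P|\le6\nu(\theta)+4k\sigma$. Since $\int_0^\infty\nu(\theta)\,d\theta=\sigma$, the weight is at most $8k(6\sigma+\sigma/2)=52k\sigma$.

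Call $v$ \emph{crowded} if the trees use more than half of the copies at $v$. The fractions of copies used at the nodes sum to at most twice the weight, so at most $208k\sigma$ nodes are crowded. Give one tree to each dimension. Orient the unused copies so that the indegree and outdegree of each node differ by at most one. Each node then deals its outgoing copies to the dimensions in cyclic order, with copies of the same edge dealt consecutively. As $c_e\le k$, it deals distinct edges to any one dimension. A dimension that already has an edge ignores further copies of it.

The resulting solution is feasible. If $v$ is not crowded, then $d_{\G_\ell}(v)\ge\lfloor c(v)/(4k)\rfloor$ for every $\ell$. Hence $J(\G_\ell)\le4k\sigma+208k\sigma/2=108k\sigma$. By Lemma~\ref{lem:J}, the cost is at most $81k^2\sigma$, and \eqref{eq:lb} completes the proof.
\end{proof}

\subsection{Hardness of Capacity Allocation}

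We next turn to the allocation problem. Both of our lower bounds use one construction. Its basic gadget sets a chain of variables against a chain of clauses, as in the reduction of Even, Itai and Shamir for two-commodity flow \cite{EIS}.

Let $\Phi$ be a CNF formula with $m$ literal occurrences, in which all clauses are nonempty and every variable occurs with both signs. Deciding whether such a formula is satisfiable is NP-complete. Represent an occurrence by a path of three edges. The middle edge is \emph{contested}, and the other two are \emph{private}. We define two two-terminal graphs, called \emph{blocks}. Block $A$ is the series composition, over the variables $x$, of two parallel paths: one is made of the occurrences of $x$, and the other of the occurrences of $\neg x$. Block $B$ is the series composition, over the clauses, of the occurrences in the clause placed in parallel.

A set of occurrences \emph{opens} a block if its contested edges, together with all private edges, connect the terminals. A set opens $A$ exactly when it contains all the occurrences that are false under some assignment. It opens $B$ exactly when it meets every clause. Therefore,
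\begin{equation}\label{eq:sat}
\text{$A$ and $B$ can be opened by disjoint sets if and only if $\Phi$ is satisfiable.}
\end{equation}

Fix $k\ge2$ and $h\ge1$, and let $b\ge2$. An \emph{address} is a word over $\{1,\dots,b\}$ of length at most $h-1$. Let $q_0=1$ and $q_{i+1}=(k-1)mq_i^2$. For each address of length $i$, every dimension has $q_i$ \emph{routes}. A route is a series composition of $(k-1)q_i$ blocks, one for each route that has the same address and belongs to another dimension. For each such pair of routes, one of the two corresponding blocks is a copy of $A$, and the other is a copy of $B$. We call these blocks \emph{partners}.

The routes of dimension $\ell$ are assembled into a graph $\N_\ell$. Start from the route with the empty address, whose terminals we call $s_\ell$ and $t_\ell$. For each contested edge of a route with address $\alpha$, join the ends of the edge by a \emph{bypass}. If $|\alpha|<h-1$, the bypass is a series composition of $b$ new routes with addresses $\alpha1,\dots,\alpha b$. If $|\alpha|=h-1$, it is a path of $b$ private edges. The recursion for $q_i$ provides exactly the required number of routes. By induction from the longest addresses, the private edges form a connected spanning subgraph of $\N_\ell$. The contested edges of $\N_\ell$ form a matching that avoids $s_\ell$ and $t_\ell$.

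In each pair of partner blocks, identify the two contested edges that represent the same occurrence, together with their ends. No two nodes of one $\N_\ell$ are identified, and a contested edge outside $\N_\ell$ has no end in $\N_\ell$. Let $V_0$ be the resulting node set. There is an integer $M\ge2$, polynomial in $m$ and independent of $b$, such that every route has at most $M$ edges and $|V_0|\le Mb^h$.

Finally, add two sets $Y$ and $Z$ of $N\ge|V_0|$ new nodes each, so that $2N\le n\le3N$. The initial graph $\G^0_\ell$ consists of the private edges of $\N_\ell$, edges from $t_\ell$ to all nodes of $Z$, and edges from $s_\ell$ to all other nodes outside $\N_\ell$. Each contested edge has capacity one. Every other edge has capacity equal to the number of initial graphs that contain it. Thus the spare edges are exactly the contested edges.

Given an allocation, call a route of dimension $\ell$ \emph{open} if its own edges in $\G_\ell$, without the bypasses, connect its terminals. Let $\rho_\ell=R_{\G_\ell}(s_\ell,t_\ell)$. Each part of $\G_\ell$ outside $\N_\ell$ is attached at a single node, so $\rho_\ell$ depends only on the edges in $\N_\ell$. Also,
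\begin{equation}\label{eq:YZ}
R_{\G_\ell}(y,z)=\rho_\ell+2\qquad(y\in Y,\ z\in Z).
\end{equation}

\begin{lem}\label{lem:routes}
(i) If $\Phi$ is satisfiable, then some allocation opens all routes. (ii) If $\Phi$ is unsatisfiable, then in any allocation, at most one dimension has an open route at any given address. (iii) In any allocation, $\rho_\ell\ge u_\ell b/M^h$, where $u_\ell$ counts the addresses $\gamma$ of length $h-1$ such that $\ell$ has no open route at any prefix of $\gamma$, including $\gamma$ and the empty word.
\end{lem}

\begin{proof}
A route is open exactly when all its blocks are opened, so (i) and (ii) follow from \eqref{eq:sat}.

For (iii), let $u(\alpha)$ count the extensions $\gamma$ of $\alpha$ of length $h-1$ such that $\ell$ has no open route at any address from $\alpha$ to $\gamma$. Consider a route of $\ell$ with address $\alpha$, together with all its nested bypasses, restricted to $\G_\ell$. We show by downward induction on $|\alpha|$ that its resistance between the terminals is at least $u(\alpha)b/M^{h-|\alpha|}$.

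We may assume $u(\alpha)>0$, so the route is not open. Short together the nodes of the route that its own edges in $\G_\ell$ connect to its first terminal. Separately, short together its other nodes. The two resulting nodes are joined only by bypasses, and at most $M$ of these lie in parallel. If $|\alpha|=h-1$, each has resistance $b$. Otherwise $u(\alpha)=\sum_iu(\alpha i)$, so by induction each has resistance at least $u(\alpha)b/M^{h-|\alpha|-1}$. The bound follows, and the empty address gives (iii).
\end{proof}

\begin{theorem}\label{thm:gain}
For the allocation problem, a gain of at least $1/k$ times the optimal gain can be achieved in polynomial time. For every fixed $k\ge2$ and $\eps>0$, achieving $1/k+\eps$ times the optimal gain is NP-hard.
\end{theorem}

\begin{proof}
By \eqref{eq:beta}, the optimal gain is at most $\sum_\ell(\Hs(\G^0_\ell)-\Hs(\U_\ell))$. Giving all spare edges to the dimension with the largest term achieves at least $1/k$ of this sum.

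For the lower bound, use the construction with $h=1$ and $b=L^2M$, where $L$ is a large constant multiple of $M$. Add to each $\N_\ell$ a new path of $L$ private edges from $s_\ell$ to $t_\ell$. Include its nodes in $V_0$, and take $N=3k|V_0|^2$. Each dimension now has a single route, and $\rho_\ell\le L$. If the route is open, then $\rho_\ell\le M$. If it is not, then Lemma~\ref{lem:routes}(iii), applied without the new path, gives $1/\rho_\ell\le1/L+1/L^2$. Hence $\rho_\ell\ge L-1$. In particular, the initial values $\rho^0_\ell$ lie in $[L-1,L]$.

Resistances within $Y$ and within $Z$ do not depend on the allocation. At most $n|V_0|$ pairs contain a node of $V_0$, and their initial resistances are at most $|V_0|$. By \eqref{eq:H} and \eqref{eq:YZ},
\[
\frac{2n^2}{N^2}\cdot\text{gain}=\sum_\ell(\rho_\ell^0-\rho_\ell)+\eta,\qquad 0\le\eta\le\frac{kn|V_0|^2}{N^2}\le1.
\]
If $\Phi$ is satisfiable, this quantity can be made at least $k(L-1-M)$. If it is not, then at most one route is open, so the quantity is at most $L+k$. For a large enough constant $L/M$, we have $(1/k+\eps)k(L-1-M)>L+k$, which separates the two cases.
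\end{proof}

\begin{theorem}\label{thm:cost}
For every fixed $k\ge2$ and $0<\eps<1/2$, the minimum cost of an allocation is NP-hard to approximate within $n^{1-1/k-\eps}$.
\end{theorem}

\begin{proof}
Use the construction with $h=k-1$ and $N=Mb^k$. Suppose that $\Phi$ is unsatisfiable. An address of length $k-2$ has $k-1$ prefixes. By Lemma~\ref{lem:routes}(ii), some dimension has no open route at any of them. Hence $\sum_\ell u_\ell\ge b^{k-2}$ and $\sum_\ell\rho_\ell\ge(b/M)^{k-1}$. By \eqref{eq:H} and \eqref{eq:YZ}, every allocation costs at least $(b/M)^{k-1}/18$.

Suppose that $\Phi$ is satisfiable, and open all routes. In $\G_\ell$, each route of $\N_\ell$ is crossed in at most $M$ steps, and each bypass in at most $bM$ steps. Every node of a route is thus within $bM^2$ of the first terminal of that route. Consequently, all nodes of $\N_\ell$ are within $h(bM^2+bM)\le2kbM^2$ of $s_\ell$, while all other nodes are within $M+1$. The distances from $s_\ell$ sum to at most
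\[
n(M+1)+Mb^{k-1}\cdot2kbM^2\le2kM^2n.
\]
By \eqref{eq:root}, the cost is at most $k^2M^2$.

The ratio between the two cases is at least $b^{k-1}/(18k^2M^{k+1})$, and $n\le3Mb^k$. For $b=M^j$ with a large enough constant $j$, this ratio exceeds $n^{1-1/k-\eps}$.
\end{proof}

\subsection{A Sublinear Approximation for Capacity Allocation}

We finally show that the exponent in Theorem~\ref{thm:cost} must depend on $k$, in contrast with Theorem~\ref{thm:hard}. Throughout this subsection, implicit constants may depend on $k$. We need two lemmas. The first one bounds the cost of a subgraph through its resistances across the edges of a larger graph. Its last assertion is an application of Duffin's extremal length principle \cite{Duffin}.

\begin{lem}\label{lem:compare}
Let $\G$ be a connected spanning subgraph of $\U$, and let $X\subseteq E(\U)$. Put $m=|X|+1$ and $Q=\sum_{e\in E(\U)\setminus X}R_\G(e)^2$. Then
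\begin{equation}\label{eq:tent}
\Hs(\G)\le4m+4\big(mQn\,\Hs(\U)\big)^{1/3}.
\end{equation}
If $X=\emptyset$, then also $\Hs(\G)\le\frac12(Q\,\Hs(\U))^{1/2}$.
\end{lem}

\begin{proof}
For any node $r$, the function $\phi=R_\G(r,\cdot)$ changes by at most $R_\G(e)$ along each edge $e$ of $\U$. If $X=\emptyset$, then $\En_\U(\phi)\le Q$, and \eqref{eq:dir} gives $R_\G(r,v)^2\le QR_\U(r,v)$. Summing over pairs with the Cauchy--Schwarz inequality proves the last assertion.

In general, choose $r$ with $\sum_vR_\U(r,v)\le4n\Hs(\U)$, which is possible by averaging. Let $L=\max\phi$. The values of $\phi$ at the ends of the edges in $X$ cut $[0,L]$ into at most $2m$ intervals $I_i$, of lengths $g_i$. If $\phi(v)\in I_i$, let $\psi_i(v)$ be the distance from $\phi(v)$ to the nearer endpoint of $I_i$. Otherwise let $\psi_i(v)=0$. Each $\psi_i$ vanishes at $r$ and at the ends of the edges in $X$. Moreover, $\sum_i|\psi_i(u)-\psi_i(v)|\le|\phi(u)-\phi(v)|$ for all $u,v$. Hence the energies $Q_i=\En_\U(\psi_i)$ sum to at most $Q$.

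The graph $\G$ is connected, and $\phi$ changes by at most one along its edges. So if $g_i\ge4$, at least $\lfloor g_i/2\rfloor\ge g_i/4$ nodes have their values in the middle half of $I_i$. By \eqref{eq:dir}, each of them has $R_\U(r,v)\ge g_i^2/(16Q_i)$. Therefore $\sum_{g_i\ge4}g_i^3/Q_i\le256n\Hs(\U)$, and H\"older's inequality gives
\[
L\le8m+\big(256n\Hs(\U)\cdot Q\cdot2m\big)^{1/3}.
\]
Since $\Hs(\G)\le L/2$ by \eqref{eq:root}, we obtain \eqref{eq:tent}.
\end{proof}

\begin{lem}\label{lem:remove}
Let $F$ be a set of edges of $\G$ such that $\G-F$ is connected. Put $r_e=R_{\G-e}(e)$ for $e\in F$, and $J=J(\G)$. Then
\[
\sum_{e\in F}\min\{1,r_e\}^2\le24J,\qquad\sum_{e\in F}r_e^2=O(J^2\log n).
\]
\end{lem}

\begin{proof}
By \eqref{eq:add}, $\min\{1,r_e\}\le2R_\G(e)$, so the first bound follows from Lemma~\ref{lem:J}. Order the values as $r_1\ge r_2\ge\cdots$. The terms with $i>24J$ have $r_i<1$ and contribute at most $24J$ to the second sum. It thus suffices to prove $r_i=O(J/\sqrt i)$ for $i\le24J$.

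Delete the first $i$ edges to obtain a connected graph $\G'$ with $J(\G')\le J+i\le25J$. For $i=1$, Lemma~\ref{lem:J} gives $r_1\le75J$. Let $i\ge2$, and regard $R_{\G'}(e)$ as the length of $e$. A uniformly random spanning tree of $\G'$ has expected length $\sum_eR_{\G'}(e)^2\le150J$. Hence some walk of length at most $300J$ visits all nodes.

Let $p=\lceil\sqrt i\,\rceil-1\ge\sqrt i/2$. Cutting the walk into $p$ equal pieces partitions the nodes into at most $p$ groups, each of $R_{\G'}$-diameter at most $300J/p$. Since $i>p^2$, two deleted edges $e$ and $e'$ join the same pair of groups, where the two groups may coincide. The graph $\G-e$ contains $\G'+e'$, so $r_i\le r_e\le1+600J/p=O(J/\sqrt i)$.
\end{proof}

\begin{theorem}\label{thm:sub}
For every fixed $k\ge2$, an allocation of cost $O(n^{1-1/(14k)}\log n)\cdot\beta$ can be found in polynomial time, where $\beta$ is the lower bound in \eqref{eq:beta}.
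\end{theorem}

\begin{proof}
We describe two procedures and return the better of their outputs. The first one is effective when $\beta$ is small, and the second when it is large. Call a dimension $\ell$ \emph{eligible} for $e\in S$ if $e$ is not in $\G^0_\ell$. Each procedure gives every spare edge to exactly one eligible dimension.

\medskip\noindent\emph{Local search.} Start from any such allocation. Suppose that a spare edge $e$ is held by $j$, and put $r_e=R_{\G_j-e}(e)$. If another eligible dimension $\ell$ has $R_{\G_\ell}(e)>2r_e$, move $e$ to $\ell$. Repeat until no move is possible. By Lemma~\ref{lem:J}, $r_e\ge2/n$. By \eqref{eq:add}, each move therefore multiplies $\prod_\ell\kappa(\G_\ell)$ by at least $(1+2r_e)/(1+r_e)\ge1+1/n$. This product is at most $n^{kn}$, so there are $O(n^2\log n)$ moves.

At termination, let $J=\sum_jJ(\G_j)$. Every edge $e$ of $\U_\ell$ outside $\G_\ell$ has $R_{\G_\ell}(e)\le2r_e$. We apply Lemma~\ref{lem:J} to $\G_\ell$, and Lemma~\ref{lem:remove} to the spare edges held by each other dimension. This gives
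\begin{equation}\label{eq:local}
\sum_{e\in E(\U_\ell)}\min\{1,R_{\G_\ell}(e)\}^2\le102J,\qquad\sum_{e\in E(\U_\ell)}R_{\G_\ell}(e)^2=O(J^2\log n).
\end{equation}
Let $a_v=1/(d_{\G_\ell}(v)+1)$. Since $a_u+a_v\le\min\{1,R_{\G_\ell}(u,v)\}$, the first bound gives $\sum_vd_{\U_\ell}(v)a_v^2\le102J$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:J},
\[
J(\G_\ell)^2\le102J\sum_v\frac1{d_{\U_\ell}(v)}\le816\,Jn\,\Hs(\U_\ell).
\]
Summing over $\ell$ yields $J=O(n\beta)$. The second bound in \eqref{eq:local} and the last assertion of Lemma~\ref{lem:compare} now show that the cost is
\begin{equation}\label{eq:A}
O\big(n\beta^{3/2}\log n\big).
\end{equation}

\medskip\noindent\emph{Taking turns.} Start from the initial graphs. On its \emph{turn}, dimension $\ell$ takes an unassigned spare edge for which it is eligible, choosing one with the largest current resistance $R_{\G_\ell}(e)$. It passes if there is none.

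We claim that after $p\ge1$ turns of $\ell$, every unassigned edge for which it is eligible has resistance $O(n\log n/p)$ in $\G_\ell$. Suppose that such an edge has resistance $x$. Then $\ell$ has never passed, so $p\le n^2$, and each of its $p$ edges had resistance at least $x$ when it was taken. Add these edges in order to a fixed spanning tree of $\G^0_\ell$. Resistances in this smaller graph are no smaller, so \eqref{eq:add} gives
\[
(1+x)^p\le\binom{n-1+p}{p}.
\]
If $p\le n$, the right side is at most $(6n/p)^p$, so $x\le6n/p$. If $p>n$, it is at most $\min\{4^p,(n+p)^n\}$. Then $x\le3$, and $x\le3\ln(1+x)\le3(n/p)\ln(n+p)$. This proves the claim.

We may assume $n\ge4^k$. Put $\tau=\lfloor n^{1/(2k)}\rfloor\ge2$. The procedure runs in rounds until all spare edges are assigned, and each dimension has one turn in each round. In addition, right after round $\tau^{2\ell-1}$, dimension $\ell$ has a \emph{bonus} of $\tau^{2\ell}$ consecutive turns.

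Fix $\ell$, and let $X$ be the set of edges assigned before its bonus. Then $m=|X|+1=O(\tau^{2\ell-1})=O(n/\tau)$. We bound $Q=\sum_{e\in E(\U_\ell)\setminus X}R_{\G_\ell}(e)^2$ in the final graph. The edges of $\G_\ell$ contribute at most $n$. Any other edge in this sum was taken by another dimension after the bonus of $\ell$. If it was taken in round $i$, then $\ell$ had already had at least $\tau^{2\ell}+i-1$ turns. If it was taken in the bonus of some $j>\ell$, then $\ell$ had already had at least $\tau^{2j-1}$ turns. By the claim, and since $\tau^{2\ell}\le n$,
\[
Q\le n+O(n^2\log^2n)\bigg(\sum_{p\ge\tau^{2\ell}}\frac1{p^2}+\sum_{j>\ell}\frac{\tau^{2j}}{\tau^{4j-2}}\bigg)=O\bigg(\frac{n^2\log^2n}{\tau^{2\ell}}\bigg).
\]
Hence $mQ=O(n^2\log^2n/\tau)$. By \eqref{eq:tent}, the cost is
\begin{equation}\label{eq:B}
O\big(n/\tau+n(\beta/\tau)^{1/3}\log n\big).
\end{equation}

We use \eqref{eq:A} if $\beta\le\tau^{-2/7}$, and \eqref{eq:B} otherwise. In both cases the cost is $O(n\tau^{-1/7}\log n)\cdot\beta$, as required.
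\end{proof}

\section{Conclusion}

We have bounded how well edges can be assigned to state-dimensions in polynomial time, for every fixed $k\ge2$ and assuming $\mathrm P\ne\mathrm{NP}$. For the design problem, the optimal approximation exponent is $1$, even with unit capacities at the minimum total capacity. For capacity allocation, the optimal fraction of the gain is $1/k$, and the optimal exponent for the cost lies between $1-1/k$ and $1-1/(14k)$. We have not determined this last exponent exactly. Our lower bounds use specially constructed networks and a fixed $k$, so they do not apply to the circulant networks of \cite{YS}, where $k$ is a multiple of $n$.

\end{document}
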